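# THE PRICE OF SIMULATION-BASED SECURITY IN FEDERATED BAYESIAN OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Encryption can hide all computation in federated Bayesian optimization (FBO), but each client must still be told where to evaluate, and these instructions depend on the other clients' data. We determine how much they must reveal. In our model, $M\ge2$ semi-honest clients make $N=MT$ noisy evaluations to maximize the average of their private functions, each of bounded kernel norm. Cryptography is ideal and free. A protocol leaks $L$ bits if a coalition's view can be simulated from its own data and $L$ bits of advice. For the Matérn-$\nu$ kernel on $[0,1]^d$, arbitrary coalitions and $L\ge C\log N$, the minimax cumulative regret is, up to logarithmic factors,

$$M+N^{\frac{\nu+d}{2\nu+d}}+N^{\frac{2\nu+d}{3\nu+d}}\,L^{-\frac{\nu(2\nu+d)}{2d(3\nu+d)}}.$$

Thus, when $M\le N^{(\nu+d)/(2\nu+d)}$, revealing only the answer costs a polynomial factor in regret, and $\tilde\Theta(N^{2\nu d/(2\nu+d)^2})$ bits are necessary and sufficient for the centralized rate. The upper bound comes from a protocol for every Hölder-continuous kernel that decrypts a surrogate with only $O(\gamma(N/\gamma(N)))$ support points, where $\gamma$ is the information gain. For clients that do not collude, we find the Matérn minimax regret up to logarithms for all $L\ge C\log^3N$ if $\nu\le d/2$, and for polylogarithmic $L\ge C\log^3N$ at every $\nu$.

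## 1 INTRODUCTION

Federated Bayesian optimization lets several parties tune an expensive objective without pooling their data. One family of methods adds noise for differential privacy (Dai et al., 2021). Another uses cryptography, hoping to protect the data at no cost in accuracy. FBO-FedGP (Anonymous) is of the second kind. Its clients encrypt sparse Gaussian process (GP) summaries on a support set, and only their sum is decrypted. Its security goal is that a coalition of up to $M-1$ clients learns nothing beyond this global model.

Such a guarantee is only as strong as the decrypted output is uninformative. A global model describes the objective everywhere, and with two clients it describes the other client's function. The parties only wanted a maximizer. Can they obtain it, with small regret, while revealing nothing else?

In a computation on stored data, all intermediate results can stay encrypted. In Bayesian optimization the queries cannot, because somebody has to run the experiments. A low-regret protocol must examine every region that might contain the optimum and avoid regions that are clearly worse. A client can therefore read information about the others from its own queries. We show that this leakage is unavoidable and find its exchange rate with regret.

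### RELATION TO PRIOR WORK

FBO-FedGP builds on the secure distributed GP of Nawaz et al. (2024). It bounds regret in terms of an assumed uniform approximation error and does not bound the information in the decrypted model. Its clients share one objective. To have secrets to protect, we give each client its own function and optimize the average, as in Li et al. (2022).

The best general guarantees we know for sparse GP bandits use $\tilde O(\gamma(N))$ support points (Calandriello et al., 2019; Vakili et al., 2022). Pavlovic et al. (2024) attain the centralized regret in a federation with a common objective by broadcasting that many numbers. The centralized rate is $\tilde\Theta(\sqrt{N\gamma(N)})$ (Scarlett et al., 2017; Camilleri et al., 2021; Ma & Scarlett, 2026).

Our leakage measure adapts the knowledge complexity of Goldreich & Petrank (1999). Yu et al. (2026) study ideal-world leakage for aggregation of stored values, and Rane et al. (2026) demonstrate leakage in collaborative optimization empirically. Shufaro et al. (2025) relate regret to information about the optimal action. Our lower bound for coalitions holds even when the optimum is public.

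Rates of order $T^{2/3}$ are known for policies that separate exploration from exploitation (Babaioff et al., 2014). The closest lower-bound argument is that of Luu (2026) for finitely many arms under joint differential privacy. It also uses clipped counts and a stopped change of measure to show that tied arms must be explored. We know of no earlier trade-off between regret and simulation-based leakage for kernel bandits.

Our contributions are as follows.

- We give a protocol for general kernels that decrypts a very small adaptive support set (Theorem 3).
- We determine the regret–leakage trade-off for Matérn kernels under arbitrary collusion, up to logarithms (Theorem 4).
- We show how leakage can be divided among non-colluding clients. The bounds match when $\nu\le d/2$ or the leakage is polylogarithmic (Theorem 5).
- For the squared exponential (SE) kernel under arbitrary collusion, we show that revealing only the optimum forces regret $\Omega(N^{2/3})$ (Theorem 6).

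## 2 SPARSE GAUSSIAN PROCESSES AND INFORMATION GAIN

Let $k$ be a non-constant Hölder-continuous kernel on $\mathcal X=[0,1]^d$ with $k(x,x)\le1$. Write $k_x=k(x,\cdot)$, and let $\|\cdot\|$ be the norm of its reproducing kernel Hilbert space. For a finitely supported distribution $\pi$, put $\Sigma_\pi=\sum_x\pi(x)\,k_x\otimes k_x$ and

$$\gamma(n)=\sup_\pi\tfrac12\log\det(I+n\Sigma_\pi).$$

The function $\gamma(n)$ is nondecreasing and $\gamma(n)/n$ is nonincreasing. At integers, $\gamma(n)$ is within a factor 3 of the usual maximum information gain (Appendix A). For $n\ge1$ it is therefore $O(n^{d/(2\nu+d)})$ for Matérn-$\nu$ and $O(\log^{d+1}(2n))$ for SE (Janz et al., 2026).

A *support set* is a list of points $z_\ell$ with values $v_\ell$ and noise variances $\lambda_\ell>0$. Let $\mu_\ell,\sigma_\ell^2$ be the GP posterior mean and variance given the first $\ell$ entries. We use two standard identities (for the first, see Zhdanov & Kalnishkan, 2013):

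$$\sum_{\ell}\frac{(v_\ell-\mu_{\ell-1}(z_\ell))^2}{\lambda_\ell+\sigma_{\ell-1}^2(z_\ell)}=\min_g\Big\{\|g\|^2+\sum_\ell\frac{(v_\ell-g(z_\ell))^2}{\lambda_\ell}\Big\},\tag{1}$$

$$\sum_\ell\log\Big(1+\frac{\sigma_{\ell-1}^2(z_\ell)}{\lambda_\ell}\Big)=\log\det\Big(I+\sum_\ell\frac{k_{z_\ell}\otimes k_{z_\ell}}{\lambda_\ell}\Big).\tag{2}$$

Constants $c,C$ depend only on $k$ and $d$. A tilde hides powers of $\log N$. Matérn and SE kernels are normalized so that $k(x,x)=1$.

## 3 PROBLEM FORMULATION

There are $M\ge2$ clients and $T$ rounds, and $N=MT$. Client $i$ has a function $f_i$ with $\|f_i\|\le1$, accessible only through evaluations. In round $t$, all clients choose points $x_{i,t}$ and then observe $y_{i,t}=f_i(x_{i,t})+\epsilon_{i,t}$, with independent standard Gaussian noise. For $f=\frac1M\sum_if_i$, the regret of a protocol is

$$R=\sup_{f_1,\dots,f_M}\ \mathbb E\sum_{i,t}\big(\max f-f(x_{i,t})\big).$$

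Communication and computation are unrestricted. Protocols may use a *trusted party* whose state and coins nobody sees. This is the standard ideal model of secure multiparty computation (Goldreich et al., 1987). All clients follow the protocol.

The *view* $V_A$ of a coalition $A\subsetneq[M]$ consists of its members' coins, queries, observations and messages. Its *private state* $W_A$ consists of their functions, coins and noise variables.

**Definition 1 (Leakage).** A protocol *leaks at most $L$ bits to $A$ with error $\delta$* if there is a randomized map $\mathsf{Sim}$ with the following property. For every instance there is a random advice string $Z$, with at most $2^L$ values and jointly distributed with $W_A$, such that $\mathsf{Sim}(W_A,Z)$ is within total variation distance $\delta$ of $V_A$. The set of possible strings does not depend on the instance.

We study two minimax regrets.

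- $R^*_{\rm all}(L)$ is the infimum of $R$ over protocols that leak at most $L$ bits to every coalition, with error $1/200$.
- $R^*_{\rm one}(L)$ is the infimum over protocols that leak at most $L$ bits to every single client, with error $1/(100M)$.

Our protocols have error zero. Announcing a maximizer to polynomial precision takes $O(\log N)$ bits, so $L=O(\log N)$ is the level at which only the answer is revealed.

## 4 THE LIMITED-DISCLOSURE FRAMEWORK

### 4.1 OVERVIEW AND INITIALIZATION

Fix a grid $\mathcal G$ of size polynomial in $N$ such that $\max_{\mathcal G}g\ge\max_{\mathcal X}g-1/N$ whenever $\|g\|\le1$. Hölder continuity provides one. Let $\Lambda=\log(2N|\mathcal G|)=O(\log N)$ and

$$\varepsilon(n)=C_0\sqrt{\Lambda\gamma(n)/n},$$

where $C_0$ is a sufficiently large constant.

The protocol keeps two surrogates. An accurate estimate of $f$ stays with the trusted party. A coarse sparse GP is public and determines where the clients explore.

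### 4.2 SECURE FEDERATED OPTIMIZATION LOOP

---

**Algorithm 1** Greedy disclosure

**Input:** tolerance $\theta\in[1/N,1]$ and exploration budget $n\in[1,N]$.

Set $m=\lceil5\gamma(\theta^{-2})\rceil$, $\mathcal X_0=\mathcal G$ and $\mathcal S=\emptyset$. Let $\mu$ denote the posterior mean given the current $\mathcal S$. For $r=0,1,\dots$, put $n_r=2^rM$ and $\tau_r=\max\{\theta,\varepsilon(n_r)\}$, and do the following.

1. Let $\pi$ maximize $\log\det(I+n_r\Sigma_\pi)$ over distributions on $\mathcal X_r$, and put $V=I+n_r\Sigma_\pi$.
2. Each client evaluates $2^r$ independent draws from $\pi$ and submits its summary $\sum_ty_{i,t}k_{x_{i,t}}$. From their sum $b$, the trusted party computes $\hat f_r(x)=\langle k_x,V^{-1}b\rangle$, clipped to $[-1,1]$.
3. If $n_r\ge n$, announce a maximizer of $\hat f_r$ on $\mathcal X_r$. All clients query it in every remaining round.
4. Otherwise let $v(x)$ be $\hat f_r(x)$ rounded to the nearest multiple of $\tau_r$. While $|\mathcal S|<m$ and some $z\in\mathcal X_r$ has $|v(z)-\mu(z)|>5\tau_r$, announce $(r,z,v(z))$ and append $z$ to $\mathcal S$ with value $v(z)$ and variance $m\tau_r^2$.
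5. Set $\mathcal X_{r+1}=\{x\in\mathcal X_r:\mu(x)\ge\max_{\mathcal X_r}\mu-14\tau_r\}$.

The protocol stops when $T$ rounds have elapsed.

---

Steps 1 and 2 follow the regularized design approach of Camilleri et al. (2021). Step 4 selects points by residual, as in greedy kernel approximation (Schaback & Wendland, 2000).

### 4.3 SPLIT DISCLOSURE FOR NON-COLLUDING CLIENTS

Without collusion, each client can be told about a different small region. Dividing the search among agents is an established idea (Wang et al., 2020; Dai et al., 2021). The difficulty is that a client sees only $f_i$, while the target averages all $M$ functions.

We use a multilevel Monte Carlo estimator (Giles, 2008) over clients. Coarse features of $f$ need many clients but few evaluation points. Fine features need many points, but they are small for every $f_i$, so a few random clients suffice. Appendix C.3 specifies the protocol.

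### 4.4 ANALYSIS OF REGRET AND LEAKAGE

The first result bounds the public support set over all phases together.

**Lemma 2 (Support-Set Size).** Suppose $|\hat f_r-f|\le\varepsilon(n_r)$ on $\mathcal X_r$ in every completed phase. Then Algorithm 1 announces fewer than $m$ support points.

**Theorem 3 (General Kernels).** For a kernel as in Section 2, Algorithm 1 leaks $O\big((1+\gamma(\theta^{-2}))\log N\big)$ bits to every coalition, with error zero, and

$$R=O\Big(M+\theta n+N\sqrt{\gamma(n)\log N/n}\Big).$$

In particular, regret $O(M+\sqrt{N\gamma(N)\log N})$ is attained with at most $\lceil5\gamma(N/\gamma(N))\rceil$ public support points.

For the Matérn-$\nu$ kernel, define

$$s=\nu+\frac d2,\qquad\alpha=\min\Big\{\frac sd,\frac d{2\nu}\Big\},\qquad\rho(\theta)=M+N^{\frac{\nu+d}{2\nu+d}}+N^{\frac{2\nu+d}{3\nu+d}}\,\theta^{\frac{\nu}{3\nu+d}}.$$

**Theorem 4 (Arbitrary Collusion).** For the Matérn kernel with any $\nu>0$ and $d\ge1$, and all $L\ge C\log N$,

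$$R^*_{\rm all}(L)=\tilde\Theta\big(\rho(L^{-s/d})\big).$$

The lower bound $c\,\rho(L^{-s/d})$ holds for all $L\ge1$, even if the simulator is also given the maximizers and the maximum value of $f$.

**Theorem 5 (No Collusion).** For the Matérn kernel and all $L\ge C\log^3N$,

$$R^*_{\rm one}(L)=\tilde O\big(\rho(L^{-s/d}M^{-\alpha})\big).$$

This is tight up to logarithmic factors (i) for every such $L$ if $\nu\le d/2$, and (ii) for every $\nu$ if $L$ is at most a fixed power of $\log N$, up to a constant factor.

**Theorem 6 (SE Kernel).** For the SE kernel and all $L\ge1$,

$$R^*_{\rm all}(L)\ge N^{2/3}\exp\big(-CL^{1/d}\log(2L)\big),$$

even if the simulator is also given the maximizers and the maximum value of $f$. For $L\ge C\log^{d+2}N$, we have $R^*_{\rm all}(L)=\tilde O(M+\sqrt N)$.

Appendix B proves the lower bounds and Appendix C the upper bounds.

## 5 RESULTS AND DISCUSSION

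In this section assume $M\le N^{(\nu+d)/(2\nu+d)}$, so that the first round does not dominate the regret.

### 5.1 THE COST OF SECURITY

By Theorem 4, the centralized rate is attainable exactly when $L$ is at least $N^{2\nu d/(2\nu+d)^2}$, up to logarithms. This quantity is polynomially smaller than $\gamma(N)$ and never exceeds $N^{1/4}$.

Table 1: Exponents of $N$ under arbitrary collusion.

| $(\nu,d)$ | Centralized regret | Regret when only the answer is revealed | $\gamma(N)$ | Least leakage for centralized regret |
|---|---|---|---|---|
| $(1/2,1)$ | $3/4$ | $4/5$ | $1/2$ | $1/4$ |
| $(5/2,1)$ | $7/12$ | $12/17$ | $1/6$ | $5/36$ |
| $(5/2,10)$ | $5/6$ | $6/7$ | $2/3$ | $2/9$ |

The lower bound uses only the clients' own queries, so stronger encryption cannot remove it. It does not contradict the security definition of FBO-FedGP, which treats the decrypted model as permitted output. It shows how informative any permitted output has to be.

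### 5.2 EFFECT OF FEDERATION SIZE

If clients do not collude and $\nu\le d/2$, their budgets add: the regret is $\tilde\Theta(\rho((ML)^{-s/d}))$. Any federation with $M\ge T^{1/3}$ then attains the centralized rate with $O(\log^3N)$ bits of leakage per client.

For $\nu>d/2$, budgets no longer add. At polylogarithmic leakage, the third term of $\rho$ becomes $M(T/\sqrt M)^{(2\nu+d)/(3\nu+d)}$. The reason is that a narrow feature can vary so much across clients that many of them must measure it.

## 6 CONCLUSION

Simulation-based security has a statistical price in FBO even when cryptography is free. For Matérn kernels under arbitrary collusion, we determined it up to logarithms at every leakage budget above $C\log N$.

Two gaps remain: non-colluding clients with $\nu>d/2$ and larger budgets, and the exact logarithmic threshold for SE. Our protocols are stated in the ideal model with exact arithmetic. We have not bounded the cost of a cryptographic implementation, and only the public surrogate is claimed to be sparse.

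## REFERENCES

- Anonymous. Federated Bayesian optimization based on secure distributed Gaussian processes. Manuscript.
- Awerbuch & Kleinberg (2008). Online linear optimization and adaptive routing. *JCSS*.
- Babaioff, Sharma & Slivkins (2014). Characterizing truthful multi-armed bandit mechanisms. *SIAM J. Comput.*
- Calandriello, Carratino, Lazaric, Valko & Rosasco (2019). Gaussian process optimization with adaptive sketching. *COLT*.
- Camilleri, Katz-Samuels & Jamieson (2021). High-dimensional experimental design and kernel bandits. *ICML*.
- Cesa-Bianchi, Conconi & Gentile (2005). A second-order perceptron algorithm. *SIAM J. Comput.*
- Dai, Low & Jaillet (2021). Differentially private federated Bayesian optimization with distributed exploration. *NeurIPS*.
- Dupont & Scott (1980). Polynomial approximation of functions in Sobolev spaces. *Math. Comp.*
- Giles (2008). Multilevel Monte Carlo path simulation. *Oper. Res.*
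- Goldreich, Micali & Wigderson (1987). How to play any mental game. *STOC*.
- Goldreich & Petrank (1999). Quantifying knowledge complexity. *Comput. Complexity*.
- Janz, Akhavan & Tsybakov (2026). Maximum effective dimension and information gain. arXiv:2608.24450.
- Li, Song, Honorio & Lin (2022). Federated X-armed bandit. arXiv:2205.15268.
- Luu (2026). The price of joint differential privacy in bandits. arXiv:2612.44592.
- Ma & Scarlett (2026). A general $\tilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits. arXiv:2610.11082.
- Nawaz et al. (2024). The secure distributed GP framework, as cited in Anonymous.
- Pavlovic, Salgia & Zhao (2024). Order-optimal regret in distributed kernel bandits using uniform sampling with shared randomness. arXiv:2402.13182.
- Rane, Yamana, Ramanan, Ramesh & Deep (2026). Privacy-aware collaborative and distributed Bayesian optimization. arXiv:2607.11600.
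- Scarlett, Bogunovic & Cevher (2017). Lower bounds on regret for noisy Gaussian process bandit optimization. *COLT*.
- Schaback & Wendland (2000). Adaptive greedy techniques for approximate solution of large RBF systems. *Numer. Algorithms*.
- Shufaro, Merlis, Weinberger & Mannor (2025). On bits and bandits. *ICLR*.
- Steinwart, Hush & Scovel (2006). An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. *IEEE Trans. Inf. Theory*.
- Vakili, Scarlett, Shiu & Bernacchia (2022). Improved convergence rates for sparse approximation methods in kernel-based learning. *ICML*.
- Wang, Hu, Chen & Wang (2020). Distributed bandit learning. *ICLR*.
- Yu, Gundersen, Heusdens & Li (2026). When is distributed nonlinear aggregation private? arXiv:2601.13001.
- Zhdanov & Kalnishkan (2013). An identity for kernel ridge regression. *Theor. Comput. Sci.*

## A APPROXIMATION FACTS

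**Information gain.** Let $\gamma_n$ be the usual maximum information gain over $n$ points with unit noise. Clearly $\gamma_n\le\gamma(n)$. Choose $n$ points greedily by maximum variance and put $V_n=I+\sum_tk_{x_t}\otimes k_{x_t}$. Concavity of $\log\det$ gives

$$\log\det(I+n\Sigma_\pi)\le\log\det(V_n+n\Sigma_\pi)\le2\gamma_n+n\max_x\sigma_n^2(x).$$

By (2), the last term is at most $\sum_t\sigma_{t-1}^2(x_t)\le2\gamma_n/\log2$. Hence $\gamma(n)\le3\gamma_n$.

The Matérn-$\nu$ space is the Sobolev space $H^s([0,1]^d)$, with an equivalent norm. We use three standard facts.

**(A1) Bumps.** Fix a smooth $\psi:\mathbb R^d\to[0,1]$, supported in $(0,1)^d$ and equal to 1 on the *core* $[1/4,3/4]^d$. A sum of $K$ copies of $\psi$, rescaled to disjoint cubes of side $w\le1$, has norm at most $C\sqrt K\,w^{-\nu}$. Indeed, its $H^j$ norm is $O(\sqrt K\,w^{d/2-j})$ for $j=0$ and $j=\lceil s\rceil$, and we interpolate.

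**(A2) Local polynomials.** Let $\mathcal P$ be the polynomials of degree less than $s$, and put $E_Q(g)=\min_{p\in\mathcal P}\sup_Q|g-p|$. *Level-$\ell$ cubes* are the cells of the dyadic partition with side $2^{-\ell}$. For $\|g\|\le1$,

$$\sum_{Q\text{ of level }\ell}E_Q(g)^2\le C2^{-2\nu\ell}.$$

The Bramble–Hilbert lemma (Dupont & Scott, 1980), Sobolev embedding and scaling give $E_Q(g)\le C2^{-\nu\ell}|g|_{H^s(Q)}$. The squared seminorms on disjoint cubes sum to at most $|g|_{H^s}^2$.

**(A3) Nodes.** Every finite set $Y$ contains at most $\dim\mathcal P$ *nodes* $z$, with coefficients $|c_z(x)|\le1$, such that $p(x)=\sum_zc_z(x)p(z)$ for all $x\in Y$ and $p\in\mathcal P$. Take a maximum-volume basis among the evaluation functionals and apply Cramer's rule (Awerbuch & Kleinberg, 2008). Ties are broken by a fixed rule.

## B SECURITY ANALYSIS: LOWER BOUNDS

The *transcript* is the sequence of all queries and observations. The conditional law of a round's queries, given the earlier transcript, does not depend on the instance.

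### B.1 TWO TOOLS

**Lemma 7 (Stopped Change of Measure).** Let $\mathbb P$ be the transcript law on some instance. Let $\mathbb P_u$ be the law after adding $D\varphi_u$ to $f_i$ for every $i$ in a set $I$, where $u$ ranges over a finite set. Suppose $\operatorname{avg}_u\varphi_u^2\le\chi/P$ for a function $\chi\ge0$ and a number $P>0$. Put $\mathsf N=\sum_{i\in I,t}\chi(x_{i,t})$. Then for every event $E$ and $n>0$,

$$\mathbb P(E,\ \mathsf N\le n)\le\operatorname{avg}_u\mathbb P_u(E)+\tfrac D2\sqrt{n/P}.$$

*Proof.* Define $\mathbb P'_u$ by adding $D\varphi_u$ in round $t$ only if the count through round $t$, inclusive, is at most $n$. This condition is determined before that round's observations. The laws $\mathbb P'_u$ and $\mathbb P_u$ agree on $\{\mathsf N\le n\}$. The chain rule gives $\operatorname{avg}_u\mathrm{KL}(\mathbb P\|\mathbb P'_u)\le D^2n/(2P)$. Apply the inequalities of Pinsker and Jensen. $\square$

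**Lemma 8 (Advice Bound).** Suppose a protocol leaks at most $L$ bits to $A$ with error $\delta$. Draw an instance $\omega$ from a finite prior. Let $S(v,\omega)\in[-2K,K]$ satisfy

$$\mathbb E\big[(3/2)^{S(v,\omega)}\mid(f_i)_{i\in A}\big]\le1$$

for every fixed view $v$. Then $\mathbb E\,S(V_A,\omega)\le2L+3K\delta$.

*Proof.* Condition on $W_A$ and the simulator's coins. These reveal nothing about $\omega$ beyond $(f_i)_{i\in A}$. The simulator now has at most $2^L$ possible outputs, so $\mathbb E(3/2)^{S(\mathsf{Sim},\omega)}\le2^L$. By Jensen's inequality, its expected score is at most $L\log2/\log(3/2)\le2L$. Passing to the real view adds at most $3K\delta$. $\square$

### B.2 QUERIES REVEAL THE OTHER CLIENTS' BITS

Let $k$ be Matérn or SE. Then $k_0=k(0,\cdot)$ takes values in $[0,1]$ and equals 1 only at the origin.

A *lock system* consists of functions $\psi_1,\dots,\psi_K\ge0$ that vanish at the origin, and finitely many *probes* $\varphi_{j,u}$ for each $j$, such that:

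- $0\le\varphi_{j,u}\le\psi_j$ and $\operatorname{avg}_u\varphi_{j,u}^2\le\psi_j/P$;
- each $\varphi_{j,u}$ equals 1 at a point where every $\psi_{j'}$ with $j'\ne j$ vanishes.

Split the clients into halves $H_1,H_2$ of sizes $\lfloor M/2\rfloor$ and $\lceil M/2\rceil$. Both sizes are at least $M/3$.

**Lemma 9 (Lock Bound).** Let $\beta,\Delta>0$ satisfy $\beta\|\sum_{j\in J}\psi_j\|\le1/6$ for all $J\subseteq[K]$, and $\Delta\|\varphi_{j,u}\|\le1/3$ for all $j,u$. Partition the clients into $G$ coalitions, each inside one half. Suppose a protocol leaks at most $L\le K/(64G)$ bits to each, with error $1/(100G)$. Then

$$R\ge\min\Big\{\frac{N\Delta}{16},\ \frac{\beta KN}{128},\ \frac{\beta KP}{128\Delta^2}\Big\},$$

even if the simulators are given the maximizers and the maximum value of $f$.

*Proof.* Assume $R<N\Delta/16$ and put $n=\frac14\min\{N,P/\Delta^2\}$.

**Step 1 (Instances).** Draw independent uniform $b^1,b^2\in\{0,1\}^K$. For $i\in H_a$, set

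$$f_i=\frac\Delta2k_0-\frac{M}{|H_a|}\beta\sum_jb^a_j\psi_j,\qquad\text{so that}\qquad f=\frac\Delta2k_0-\beta\sum_j(b^1_j+b^2_j)\psi_j.$$

Since $\|\varphi_{j,u}\|\ge1$, we have $\Delta\le1/3$ and $\|f_i\|\le2/3$. Adding $\Delta\varphi_{j,u}$ keeps the norm at most 1.

The unique maximizer of $f$ is always the origin, with value $\Delta/2$. Revealing these tells the simulators nothing. Call $j$ *open* if $b^1_j=b^2_j=0$. As in set disjointness, neither half can certify openness alone.

**Step 2 (Open locks must be explored).** Fix the bits and an open $j$. Let $\mathsf N_j=\sum_{i,t}\psi_j(x_{i,t})$. Add $\Delta\varphi_{j,u}$ to every client's function. The new objective has maximum at least $\Delta$ and is everywhere at most $\Delta/2+\Delta\psi_j$. On $\{\mathsf N_j\le n\}$, its realized regret is thus at least $\Delta(N/2-n)\ge N\Delta/4$. Hence $\mathbb P_u(\mathsf N_j\le n)\le1/4$. Lemma 7 gives

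$$\mathbb P(\mathsf N_j\le n)\le\tfrac14+\tfrac\Delta2\sqrt{n/P}\le\tfrac12.$$

**Step 3 (Real scores).** For a coalition $A$, let $b^A$ be the bits of the half that does not contain it. Put

$$U_{A,j}=\min\Big\{1,\frac1n\sum_{i\in A,t}\psi_j(x_{i,t})\Big\},\qquad S_A=\sum_jU_{A,j}(1-b^A_j)-2\sum_jU_{A,j}b^A_j.$$

Each $j$ is open with probability $1/4$, and $\sum_AU_{A,j}\ge1$ when $\mathsf N_j>n$. The first sums therefore have total expectation at least $K/8$.

A query at $x$ costs at least $\beta\sum_j(b_j^1+b_j^2)\psi_j(x)$. So $\beta n\,\mathbb E\sum_{A,j}U_{A,j}b^A_j\le R$, and

$$\sum_A\mathbb ES_A\ge\frac K8-\frac{2R}{\beta n}.$$

**Step 4 (Simulated scores).** Given the functions of $A$, the bits $b^A$ are independent and uniform. For fixed $U\in[0,1]$,

$$\tfrac12(3/2)^U+\tfrac12(3/2)^{-2U}\le1,$$

because the left side is convex with endpoint values $1$ and $35/36$. Lemma 8 gives $\sum_A\mathbb ES_A\le2GL+3K/100\le K/16$. With Step 3, this yields $R\ge\beta Kn/32$. $\square$

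### B.3 LOWER BOUNDS IN THEOREMS 4, 5(i) AND 6

**The first two terms of $\rho$.** Give all clients $k_0$, or give all clients $-k_0$. The first-round queries have the same law in both cases, and at each point the two gaps sum to a positive constant. Hence $R\ge cM$.

With identical functions, a protocol is a special case of a centralized algorithm with $N$ queries. Hence $R\ge cN^{(\nu+d)/(2\nu+d)}$ for Matérn kernels (Scarlett et al., 2017).

**Matérn locks.** Split the domain into $K=q^d$ *cells* of side $h=1/q$, and let $\psi_j$ be the bump (A1) on cell $j$. Split the core of each cell into $P=p^d$ *subcells* of side $w=h/(2p)$, and let $\varphi_{j,u}$ be the bumps on these. This is a lock system, and $KP=(2w)^{-d}$.

Take the least $q$ with $K\ge64GL$, and put $\theta=h^s\asymp(GL)^{-s/d}$. If $\theta<N^{-\nu/(2\nu+d)}$, the second term of $\rho(\theta)$ dominates the third, and we are done.

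Otherwise, $w_0=(\theta/N)^{1/(3\nu+d)}$ satisfies $w_0^\nu\le\theta\le h^\nu$. Choose $p=\lceil h/w_0\rceil$, so that $w\in[w_0/4,w_0/2]$. By (A1), we may take $\beta=c\theta$ and $\Delta=cw_0^\nu$. Since $\theta\ge w_0^\nu$ and $\theta w_0^{-d-2\nu}=Nw_0^\nu$, all three terms in Lemma 9 are $\Omega(Nw_0^\nu)$. This is the third term of $\rho(\theta)$. Therefore

$$R\ge c\,\rho\big((GL)^{-s/d}\big).\tag{3}$$

The two halves ($G=2$) give the lower bound of Theorem 4. Single clients ($G=M$) give Theorem 5(i), because $\alpha=s/d$ when $\nu\le d/2$.

**SE locks.** For length scale $l$ and a multi-index $\mathbf a$, we have $\|x^{\mathbf a}k_0(x)\|=l^{|\mathbf a|}\sqrt{\mathbf a!}$ (Steinwart et al., 2006). Let $q=\lceil(128L)^{1/d}\rceil$. For each nonzero $z_j\in\{0,1/q,\dots,1\}^d$, let $p_j$ be its tensor Lagrange polynomial on this grid, and put

$$\psi_j=p_j^2\,k_0/k_0(z_j).$$

The polynomial $p_j^2$ has degree $2qd$, and its absolute coefficients sum to at most $(2q)^{2qd}$. Hence $\sup\psi_j\le\|\psi_j\|\le H:=\exp(Cq\log(2q))$.

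Taking $\psi_j$ as its own single probe gives a lock system with $K\ge128L$ and $P=1/H$. Apply Lemma 9 with $G=2$, $\beta=1/(6KH)$ and $\Delta=N^{-1/3}/(3H)$. It gives $R\ge N^{2/3}/(768H)$, which is the lower bound of Theorem 6. $\square$

### B.4 LOWER BOUND IN THEOREM 5(ii)

By (i), we may assume $\nu>d/2$, so that $\alpha=d/(2\nu)$. The third term of $\rho(M^{-\alpha})$ is

$$M\big(T/\sqrt M\big)^{\frac{2\nu+d}{3\nu+d}}.\tag{4}$$

If $T<\sqrt M$, this is at most $M$, so assume $T\ge\sqrt M$.

Use the Matérn cells and subcells above. Put $\Gamma=\frac92\log(40K)$, and choose $K=q^d\asymp L\log(2L)$ so that $K\ge1024L\Gamma$. Let $m=|H_1|$. If $m<16\Gamma$, then $M=\tilde O(1)$ and (3) suffices. Otherwise put

$$\epsilon=\sqrt{\Gamma/m}\le\tfrac14,\qquad\eta=\frac1{8\Gamma},\qquad\beta=ch^s,\qquad D=\frac{cw^\nu}{\sqrt K}\le\beta,\qquad n=\frac{\eta^2}{D^2}.$$

Assume $R<ND\epsilon/360$.

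**Step 1 (Instances).** Draw independent uniform $b_j\in\{0,1\}$, $u_j\in[P]$ and $\xi_{ij}\in\{0,1\}$, for $j\in[K]$ and $i\in H_1$. Set

$$f_i=D\sum_j\xi_{ij}\varphi_{j,u_j}\quad(i\in H_1),\qquad f_i=-\frac{M}{|H_2|}\beta\sum_jb_j\psi_j\quad(i\in H_2).$$

By (A1), all norms are at most 1. Since $\max f\ge0$, a query in the core of a cell with $b_j=1$ costs at least $\beta-D/2\ge\beta/2$.

**Step 2 (The protocol must detect a small bias).** Fix $b$ and $u$, and let $\mathbb P$ be the resulting law. For $j$ with $b_j=0$, let $\mathbb P_j$ be the law when the bits $(\xi_{ij})_i$ have mean $1/2+\epsilon$ instead.

Under $\mathbb P_j$, Hoeffding's inequality and a union bound show that, except with probability $Ke^{-2m\epsilon^2/9}=1/40$,

$$\sum_i\xi_{ij}\ge\max_{j'\ne j}\sum_i\xi_{ij'}+m\epsilon/3.$$

Every query outside cell $j$ then costs at least $D\epsilon/9$. Let $E_j$ be the event that more than $N/2$ queries fall in cell $j$. The regret assumption gives $\mathbb P_j(E_j)\ge1-1/40-1/20\ge3/4$.

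The events $E_j$ are disjoint, so all but at most three have $\mathbb P(E_j)\le1/4$. For each remaining $j$ with $b_j=0$, Pinsker's inequality gives $\mathrm{KL}(\mathbb P\|\mathbb P_j)\ge1/2$ for the transcript.

**Step 3 (Many clients must visit the hidden subcell).** Fix such a $j$. Append all $\xi_{ij'}$ with $j'\ne j$ to the transcript, which can only increase the divergence.

As a function of $(\xi_{ij})_i$, the likelihood is proportional to $\prod_i\mathcal L_i^{\xi_{ij}}$, where $\mathcal L_i$ is the Gaussian likelihood ratio of client $i$'s observations. Put $\zeta_i=(\mathcal L_i-1)/(\mathcal L_i+1)$. This is the posterior mean of $2\xi_{ij}-1$ under $\mathbb P$, so $\mathbb E\zeta_i=0$. Moreover, $d\mathbb P_j/d\mathbb P=\prod_i(1+2\epsilon\zeta_i)$. Since $-\log(1+x)\le-x+x^2$ for $|x|\le1/2$,

$$\tfrac12\le4\epsilon^2\sum_i\mathbb E\zeta_i^2,\qquad\text{and hence}\qquad\sum_i\mathbb E|\zeta_i|\ge m\eta.$$

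The number $\mathbb E|\zeta_i|$ is the total variation distance between the laws conditioned on $\xi_{ij}=0$ and on $\xi_{ij}=1$. Let $X_{i,j,u}$ indicate that client $i$ makes more than $n$ queries in subcell $(j,u)$. Apply Lemma 7 conditionally on all other bits, with $I=\{i\}$, one probe, and $\chi$ the indicator of subcell $(j,u_j)$. It gives

$$\mathbb E|\zeta_i|\le\mathbb P(X_{i,j,u_j}=1\mid\xi_{ij}=0)+\eta/2.$$

Thus $\sum_i\mathbb E[(1-\xi_{ij})X_{i,j,u_j}]\ge m\eta/4$.

**Step 4 (Scores).** Put $\bar X_{i,j}=\operatorname{avg}_uX_{i,j,u}$ and

$$S_i=\sum_{j:\,\xi_{ij}=0}\big[(1-b_j)X_{i,j,u_j}-2b_j\bar X_{i,j}\big].$$

On average over $b$ and $u$, Step 3 applies to at least $K/2-3\ge K/4$ cells. Step 1 gives $\frac12\beta nP\,\mathbb E\sum_{i,j}b_j\bar X_{i,j}\le R$. Therefore

$$\sum_{i\in H_1}\mathbb ES_i\ge\frac{Km\eta}{16}-\frac{4R}{\beta nP}.$$

Given $f_i$, the pairs $(b_j,u_j)$ with $\xi_{ij}=0$ are independent and uniform. For a fixed view, each contributes to $\mathbb E(3/2)^{S_i}$ the factor

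$$\tfrac12\big(1+\bar X_{i,j}/2\big)+\tfrac12(3/2)^{-2\bar X_{i,j}}\le1,$$

again by convexity. We have $K\ge128L/\eta$ and $M\ge2m\ge4/\eta$. Lemma 8 therefore gives $\mathbb ES_i\le2L+3K/(100M)\le K\eta/32$. It follows that $R\ge\beta nPKm\eta/128$.

**Step 5 (Parameters).** We have shown

$$R\ge\min\Big\{\frac{ND\epsilon}{360},\ \frac{\eta^3\beta mKP}{128D^2}\Big\}=\tilde\Omega\Big(\min\big\{T\sqrt M\,p^{-\nu},\ Mp^{2\nu+d}\big\}\Big),$$

since $K$ is polylogarithmic. The choice $p=\lceil(T/\sqrt M)^{1/(3\nu+d)}\rceil$ gives (4) up to logarithms. $\square$

## C CONVERGENCE PROOFS

Write $\Delta_g(x)=\max_{\mathcal G}g-g(x)$. Measuring regret against the grid maximum changes it by at most 1.

### C.1 SUPPORT-SET SIZE (LEMMA 2)

The argument is a mistake bound in the style of Cesa-Bianchi et al. (2005). Suppose $m$ points are announced. Let $\tau_{(\ell)}$ be the tolerance when point $\ell$ is added, so that $\lambda_\ell=m\tau_{(\ell)}^2$.

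**Step 1 (Small variance).** We have $|v_\ell-f(z_\ell)|\le2\tau_{(\ell)}$. Taking $g=f$ bounds the right side of (1) by $1+4=5$. A point with $\sigma^2_{\ell-1}(z_\ell)\le\lambda_\ell$ contributes at least $25/(2m)$ to the left side. There are at most $0.4m$ such points.

**Step 2 (Large variance).** We have $\sum_\ell1/\lambda_\ell\le\theta^{-2}$, so the right side of (2) is at most $2\gamma(\theta^{-2})\le0.4m$. Every other point contributes at least $\log2$ to the left side. There are at most $0.4m/\log2<0.58m$ such points.

The two counts total less than $m$, a contradiction. $\square$

### C.2 GREEDY DISCLOSURE (THEOREM 3)

**Step 1 (Leakage).** Let $Z$ be the list of announcements. It has at most $m+1$ entries, each of $O(\Lambda)$ bits because $\theta\ge1/N$. It determines all designs. A coalition's view is thus a function of $(W_A,Z)$.

**Step 2 (Confidence event).** Condition on the past at the start of phase $r$. First-order optimality of $\pi$ gives, for $x\in\mathcal X_r$,

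$$\langle k_x,V^{-1}k_x\rangle\le\operatorname{tr}(\Sigma_\pi V^{-1})\le\omega^2:=2\gamma(n_r)/n_r.$$

Every client uses the same design, so $\mathbb Eb=n_r\Sigma_\pi f$. The unclipped estimate has bias $-\langle k_x,V^{-1}f\rangle$, which is at most $\omega$ in magnitude.

It is a sum of independent terms $a_{i,t}y_{i,t}$, with $a_{i,t}=\langle k_x,V^{-1}k_{x_{i,t}}\rangle$. These satisfy

$$|a_{i,t}|\le\omega^2,\qquad\sum\mathbb Ea_{i,t}^2=\langle k_x,V^{-1}n_r\Sigma_\pi V^{-1}k_x\rangle\le\omega^2.$$

Since $|y_{i,t}|\le1+|\epsilon_{i,t}|$, we get $\sum\mathbb E|a_{i,t}y_{i,t}|^p\le C^pp!\,\omega^{2}\omega^{2(p-2)}$ for integers $p\ge2$. Bernstein's inequality bounds the deviation by $C(\omega\sqrt\Lambda+\omega^2\Lambda)$, except with probability $2e^{-3\Lambda}$. If $\omega\sqrt\Lambda>1$, clipping bounds the error by 2. In either case the error is at most $\varepsilon(n_r)$.

By a union bound over points and phases, the hypothesis of Lemma 2 holds with probability at least $1-1/N$. Its failure contributes at most 2 to the regret.

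**Step 3 (Elimination).** On this event the cap $m$ is never reached. After step 4 of the algorithm, $|\mu-f|\le7\tau_r$ on $\mathcal X_r$. By induction, the grid maximizer survives and $\Delta_f\le28\tau_r$ on $\mathcal X_{r+1}$.

**Step 4 (Regret).** Phase 0 costs at most $2M$. A phase $r\ge1$ is run only if $n_{r-1}<n$, and costs at most $56n_{r-1}(\theta+\varepsilon(n_{r-1}))$. These bounds grow geometrically and sum to $O(\theta n+n\varepsilon(n))$. The final point has gap at most $2\varepsilon(n)$. The total is $O(M+\theta n+N\varepsilon(n))$.

For the last claim, take $n=N$ and $\theta=\max\{1/N,\sqrt{\gamma(N)/N}\}$. $\square$

**Upper bounds in Theorems 4 and 6.** For Matérn kernels, $\gamma(\theta^{-2})=O(\theta^{-d/s})$. A budget $L\ge C\Lambda$ therefore permits $\theta=\max\{1/N,(L/C\Lambda)^{-s/d}\}$. The choice $n=\min\{N,(N/\theta)^{(2\nu+d)/(3\nu+d)}\}$ gives

$$M+\theta n+Nn^{-\nu/(2\nu+d)}=O(\rho(\theta)).\tag{5}$$

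For SE, take $\theta=1/N$ and $n=N$. $\square$

### C.3 SPLIT DISCLOSURE (UPPER BOUND IN THEOREM 5)

Fix an integer $J\ge1$, put $\theta=J^{-s/d}M^{-\alpha}$, and choose $n$ as in (5). In this subsection,

$$n_r=2^{r(2\nu+d)},\qquad e_r=C_1\Lambda^{3/2}2^{-r\nu},$$

with $C_1$ a large constant. The protocol runs the $O(\Lambda)$ phases $r\ge0$ with $n_r\le n$, stopping early if the horizon ends.

The trusted party keeps *secret* active sets, starting from $\mathcal X_0=\mathcal G$. Phase $r$ produces an estimate $\hat f_r$ on $\mathcal X_r$, and

$$\mathcal X_{r+1}=\{x\in\mathcal X_r:\hat f_r(x)\ge\max\nolimits_{\mathcal X_r}\hat f_r-4e_r\}.$$

After the last phase, all clients query an announced maximizer of the last estimate. Phase $r$ has five parts.

1. **Reference function.** Let $\mathcal F_r$ be the set of $g$ with $\|g\|\le1$ and $|g-\hat f_{r'}|\le e_{r'}$ on $\mathcal X_{r'}$ for all $r'<r$. The trusted party picks $\bar f\in\mathcal F_r$. If there is none, it announces a fixed point for all remaining rounds.

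2. **Blocks.** For $\ell=0,\dots,r$, put $\kappa_\ell=2^{2\nu(r-\ell)}$. Let $\ell^-$ be the largest integer in $[0,\ell]$ with $2^{\ell^-d}\min\{M,\kappa_\ell\}\le MJ$. The *$\ell$-blocks* are the cubes of level $\ell^-$. Since $\ell^-$ is nondecreasing in $\ell$, each $\ell$-block lies in one $(\ell-1)$-block.

3. **Nodes.** For each $\ell$-block $B$, define a set $Y_B\supseteq\mathcal X_r\cap B$.
   - If $\ell^-=\ell$ or $\mathcal X_r\cap B=\emptyset$, let $Y_B=\mathcal X_r\cap B$.
   - Otherwise choose $p_B\in\mathcal P$ within $E_B(\bar f)+1/N$ of $\bar f$ on $B$. Rounding a best approximation gives such a polynomial with $O(\Lambda)$-bit coefficients in local coordinates. Let $x_B$ minimize $p_B$ on $\mathcal X_r\cap B$, and let $Y_B=\{x\in\mathcal G\cap B:p_B(x)\ge p_B(x_B)\}$.

   Each level-$\ell$ cube $Q\subseteq B$ receives the nodes (A3) of $Y_B\cap Q$. All these nodes are determined by an $O(\Lambda)$-bit *description* of $B$. It consists of the index of $B$ and either the list of nodes or the pair $(p_B,x_B)$.

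4. **Teams.** Put $u=\lceil2^{2\nu r}\rceil$ and $t_\ell=\min\{M,u,\lceil MJ2^{-\ell^-d}\rceil\}$. Arrange the clients in a fresh, secret, uniformly random order. Going cyclically through it, give each $\ell$-block the next $t_\ell$ clients.

   A team member privately receives the descriptions of its block and, if $\ell\ge1$, of the enclosing $(\ell-1)$-block. For each level-$\ell$ cube in its block, it queries each node of that cube and of its parent $\lceil u/t_\ell\rceil$ times. It reports the results to the trusted party. Idle clients query an announced point of $\mathcal X_r$.

5. **Estimate.** For $x\in\mathcal X_r$, let $I_\ell g(x)=\sum_zc_z(x)g(z)$, using the nodes of the level-$\ell$ cube that contains $x$. Let $I_{-1}=0$. Each member of the corresponding team yields an estimate of $(I_\ell-I_{\ell-1})f_i(x)$ from its sample means. Average these over the team and sum over $\ell$ to obtain $\hat f_r(x)$.

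*Proof of the bound.*

**Step 1 (Leakage).** We have $t_\ell2^{\ell^-d}\le2MJ$, so a client serves at most $2J$ blocks per level. Over all levels and phases it receives $O(J\Lambda^3)$ bits. These bits and its private state determine its view.

**Step 2 (Duration).** At level $\ell$, a client makes at most

$$C\Big(1+\frac{t_\ell2^{\ell^-d}}M\Big)\frac{2^{(\ell-\ell^-)d}u}{t_\ell}=C\Big(\frac{2^{(\ell-\ell^-)d}u}{t_\ell}+\frac{2^{\ell d}u}M\Big)$$

queries. If $t_\ell\ne u$, the first term on the right is at most the second. If $t_\ell=u$ and $\ell^-=\ell$, the first term is 1. When $\ell^-<\ell$, maximality of $\ell^-$ gives

$$2^{-\ell^-d}\le2^d\min\{M,\kappa_\ell\}/(MJ).\tag{6}$$

Since $\kappa_\ell\le u$, this bounds the first term by $2^d$ times the second in the remaining case. As $2^{rd}u\le2n_r$, the phase fits in a fixed public number $O(\Lambda(1+n_r/M))$ of rounds.

**Step 3 (Accuracy).** By (A2) and (A3), $|I_\ell g(x)-g(x)|\le C2^{-\ell\nu}$ for $x\in\mathcal X_r$ and $\|g\|\le1$. Hence $|(I_\ell-I_{\ell-1})f_i(x)|\le C2^{-\ell\nu}$.

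Conditionally on the past, the nodes are fixed and each team is a uniform sample without replacement, of size at least $\min\{M,\kappa_\ell\}$. If $t_\ell=M$, there is no sampling error. Otherwise $t_\ell\ge\kappa_\ell$, and Hoeffding's inequality bounds the sampling error by

$$C2^{-\ell\nu}\sqrt{\Lambda/\kappa_\ell}=C\sqrt\Lambda\,2^{-r\nu},$$

except with probability $e^{-C'\Lambda}$. Here $C'$ can be made as large as we wish by increasing $C$. The observation noise at each level is Gaussian with variance $O(1/u)$ and obeys the same bound.

The population means telescope to $I_rf(x)$. By a union bound, with probability at least $1-1/N$, we have $|\hat f_r-f|\le e_r$ on $\mathcal X_r$ in all completed phases. We work on this event, on which $f\in\mathcal F_r$.

**Step 4 (Gaps of the nodes).** Take any $g\in\mathcal F_r$. The elimination rule never removes a grid maximizer of $g$ before phase $r$. For $r'\le r$, every point of $\mathcal X_{r'}$ has $\Delta_g\le6e_{r'-1}$. Every point removed in a phase $r'<r$ has $\Delta_g>2e_{r'}$. Applying these statements to both $f$ and $\bar f$ gives

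$$\Delta_f\le C(\Delta_{\bar f}+e_r)\quad\text{on }\mathcal G.$$

If $Y_B$ is defined through $p_B$, each $x\in Y_B$ has $\bar f(x)\ge\bar f(x_B)-2E_B(\bar f)-2/N$, and $x_B\in\mathcal X_r$. Since $e_r\ge1/N$, we get $\Delta_f(x)\le C(e_r+E_B(\bar f))$. All other queries of the phase lie in $\mathcal X_r$ and have gap $O(e_r)$.

**Step 5 (Regret).** By Step 2, the terms $e_r$ contribute $\tilde O(M+n_r2^{-r\nu})$ in phase $r$.

Consider a level with $\ell^-<\ell$. The nodes of each level-$\ell$ cube receive $O(u)$ queries, counting those made for its children. By (A2) and Cauchy–Schwarz, the average of $E_B(\bar f)$ over $\ell$-blocks is at most $C2^{-\ell^-s}$. By (6), these terms contribute at most

$$Cu\,2^{\ell d}2^{-\ell^-s}\le Cn_r\,\kappa_\ell^{-d/(2\nu)}\Big(\frac{\min\{M,\kappa_\ell\}}{MJ}\Big)^{s/d}\le Cn_r\theta.$$

The last inequality holds because the middle expression, as a function of $\kappa_\ell\ge1$, is largest at $1$ or at $M$.

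The final point has gap $\tilde O(n^{-\nu/(2\nu+d)})$. Summing over phases gives

$$R=\tilde O\big(M+\theta n+Nn^{-\nu/(2\nu+d)}\big),$$

which is $\tilde O(\rho(\theta))$ by (5). Taking $J=\lfloor L/(C\Lambda^3)\rfloor$ completes the proof. $\square$
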